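# Capacity of Single-Peaked Predictor Libraries in Bitwise Successive Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much rate a bitwise successive decoder gains by choosing a different lossy implementation at each information position. The channel has binary input, the encoder is unrestricted, and an implementation is a memoryless front end followed by an arbitrary predictor. For every finite library of front ends, multilevel polar coding achieves a weighted integral of the upper envelope of their Fisher informations. This exceeds every individual capacity unless one member is less noisy than all the others. A matching converse gives the whole region of position allocations for libraries whose Fisher informations are single-peaked in a common order, including all two-member libraries. On the Gaussian channel, the capacity is determined exactly when each predictor applies its own one-bit quantizer to the entire frame. It exceeds the capacity of every fixed one-bit quantizer at every signal-to-noise ratio. For $L$-level quantizers, the leading $L^{-2}$ loss is determined as $L\to\infty$. The converse also gives a single-letter lower bound on the compound rate of ordinary polar codes over two symmetric channels.

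## I. Introduction

A bitwise decoder holds one predictor for each information position. Zhu, Xu and You [1] give each position a *library* of implementations and call a fixed choice of one implementation per position an *assembly*. Their certificates bound the block-error rate (BLER) of the worst assembly.

The best assembly raises a different question. Predictors exchange only decided bits, yet different implementations may discard different information. Can an assembly support a rate that no member of its library supports, and what is the largest such rate? This paper studies the question when the loss occurs at the predictor input, as in quantization of the received samples. Quantization of network weights is outside the model.

The erasure channel with erasure probability $1/2$ shows the effect. Let each predictor receive one bit per sample, with all erasures mapped to zero or all mapped to one. Either front end has capacity $0.322$ bit, and the two outputs together have capacity $0.5$ bit. The capacity with assemblies turns out to be exactly $\log_2(4/3)\approx0.415$ bit.

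### A. Quantized Decoding

The best single quantizer of a binary-input discrete channel can be computed [4], and fine-quantization losses are classical [5]. Hassani and Urbanke [6] analyze successive cancellation (SC) with quantized messages. In these settings, one quantized version of the frame serves all decisions. Score-function quantization [7] maximizes Fisher information at a given parameter value. Here a whole family of such quantizers determines a coding capacity.

### B. Channel Comparison and Polar Codes

The less-noisy order [9] is equivalent to concavity of a mutual-information difference [10]. It implies inclusion of polar information sets [11], and further alignment criteria appear in [12]. Hassani, Korada and Urbanke [13] show that these sets need not be nested, and bound their intersection. The converse below makes the inclusion theorem of [11] quantitative, for arbitrary encoders. It uses the coordinate replacement behind the Csiszár–Körner sum identity [14].

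### C. Layered and Cooperative Decoding

The construction builds on multilevel coding [15], polar codes [2], [3] and their combination [16]. The closest network models are broadcasting with message side information [17] and decoding with conferencing receivers [18], [19]. In the former, side information is available in advance. In the latter, receivers exchange general functions of their observations over rate-limited links. An assembly permits unlimited rounds but exchanges only message decisions. Ma and Ishwar [20] describe a different infinite-round limit, in source coding, by a least concave majorant. The capacity function below has a similar form.

### D. Contributions

The results are as follows.

- An explicit region of position allocations is achievable for every finite library. It is the capacity region for single-peaked libraries. For every finite library, mixing increases capacity exactly when no member is less noisy than all the others.
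- For the binary-input Gaussian channel, the capacity with position-specific one-bit quantizers is found exactly. With $L$ levels, it is found up to $o(L^{-2})$, even if quantizers also vary with the coordinate and the preceding decisions.
- For two symmetric channels, the lower envelope of the Fisher informations bounds the compound polar rate from below.

The exact formulas assume that a predictor uses one front end on all coordinates. An example shows that this assumption cannot be dropped in general.

### E. Paper Outline

Section II defines the model, and Section III proves the general bounds. Section IV treats Gaussian noise. Sections V and VI give examples and costs, and Section VII states what remains open.

### F. Notation

Logarithms are natural, and rates are in nats unless bits are specified. Write $(x)_+=\max\{x,0\}$ and $U^i=(U_1,\ldots,U_i)$. The symbols $\mathbb I$, $h_{\rm b}$, $\operatorname{KL}$ and $\mathrm Q$ denote an indicator, binary entropy, relative entropy and the Gaussian tail function.

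## II. System Model and Fisher Profiles

### A. Libraries and Assemblies

An encoder maps $K$ independent uniform bits $U^K$ to $X^N\in\{0,1\}^N$, which is sent over a memoryless channel. Front end $g$ processes each received sample separately and produces $Y_g^N$. The induced channel $W_g$ has a finite output alphabet and positive capacity $C(W_g)$. The library is $\mathcal G=\{1,\ldots,m\}$.

An assembly fixes indices $g(1),\ldots,g(K)$ and functions $F_i$, and decides
$$\hat U_i=F_i\big(Y_{g(i)}^N,\hat U^{i-1}\big).$$
Let $K_g$ count the positions assigned to $g$. A nonnegative vector $(R_g)$ is achievable if some sequence of codes and assemblies has $N\to\infty$, vanishing BLER and $\liminf K_g\log2/N\ge R_g$. The closure of the achievable set is $\mathcal R(\mathcal G)$. The *library capacity* $C(\mathcal G)$ is the supremum of $\liminf K\log 2/N$ over such sequences. This last definition also applies to infinite libraries.

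For a memoryless channel $W$ with output $Y^N$, put
$$A_i(W)=I(U_i;Y^N\mid U^{i-1}).$$
A block error occurs exactly when some predictor errs on the transmitted prefix. This is the first-error identity used in [1], [2]. Each transmitted-prefix error probability is therefore at most the BLER $P$. For $P\le1/2$ and nonempty $\mathcal S\subseteq\mathcal G$, Fano's inequality gives
$$\big(\log2-h_{\rm b}(P)\big)\sum_{g\in\mathcal S}K_g\le\sum_{i=1}^K\max_{g\in\mathcal S}A_i(W_g).\tag{1}$$

### B. Fisher Profiles

For any binary-input channel, let $W(y|q)=(1-q)W(y|0)+qW(y|1)$, and let $I_W(q)$ be the mutual information when $\mathbb P(X=1)=q$. The *Fisher profile* is
$$J_W(q)=\int\frac{(W(y|1)-W(y|0))^2}{W(y|q)}\,dy,\qquad0<q<1,$$
with a sum for discrete outputs. It is continuous in $q$. The posterior $\mathbb P(X=1|Y)$ has variance $q^2(1-q)^2J_W(q)$, so $J_W(q)\le1/[q(1-q)]$.

Define
$$\Gamma(p,q)=\min\{p,q\}-pq,\qquad \mathcal T[h](p)=\int_0^1\Gamma(p,q)h(q)\,dq.$$
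Since $0\le\Gamma(p,q)\le q(1-q)$, the function $\mathcal T[h]$ is continuous whenever $q(1-q)h(q)$ is bounded. It is nonnegative and concave when $h\ge0$. The relations $I_W''=-J_W$ and $I_W(0)=I_W(1)=0$ give
$$I_W=\mathcal T[J_W].$$
By [10], $W$ is thus less noisy than $V$ exactly when $J_W\ge J_V$ on $(0,1)$.

If $h\ge0$ is symmetric about $1/2$, concavity gives
$$\max_p\mathcal T[h](p)=\mathcal T[h](1/2)=\int_0^{1/2}q\,h(q)\,dq.\tag{2}$$
Differentiation in $p$ also verifies
$$\int_0^pqJ_W(q)\,dq=\operatorname{KL}\big(W(\cdot|0)\,\|\,W(\cdot|p)\big).\tag{3}$$

Write $I_g=I_{W_g}$, $J_g=J_{W_g}$ and
$$\Phi_{\mathcal S}(p)=\mathcal T\Big[\max_{g\in\mathcal S}J_g\Big](p).$$
A library is *single-peaked* if it has a numbering for which, at every $q$, the sequence $J_1(q),\ldots,J_m(q)$ is first nondecreasing and then nonincreasing. The peak may move with $q$. Every two-member library is single-peaked, and so is every subset of a single-peaked library.

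## III. Capacity of a Library

### A. Comparing Two Implementations

The first result bounds the total advantage of one channel over another. Positions at which it is worse are not allowed to offset this advantage.

**Proposition 3.1 (Total positional advantage).** *Let finite-valued variables $U^K$ have any joint law with $X^N$, and let $\bar p=N^{-1}\sum_j\mathbb P(X_j=1)$. Any two binary-input memoryless channels satisfy*
$$\sum_{i=1}^K\big(A_i(W)-A_i(V)\big)_+\le N\,\mathcal T\big[(J_W-J_V)_+\big](\bar p).\tag{4}$$

*Proof.* Take the outputs $Y^N$ of $W$ and $Z^N$ of $V$ to be independent given $X^N$. Put
$$O_j=(Y_1,\ldots,Y_{j-1},Z_{j+1},\ldots,Z_N),\qquad \pi_{ij}=\mathbb P(X_j=1\mid U^i,O_j).$$
Replacing $Z_j$ by $Y_j$ one coordinate at a time gives
$$A_i(W)-A_i(V)=\sum_j\big[I(U_i;Y_j\mid U^{i-1},O_j)-I(U_i;Z_j\mid U^{i-1},O_j)\big].$$
By the Markov chain $(U^K,O_j)\to X_j\to Y_j$, the first information in the bracket equals $\mathbb EI_W(\pi_{i-1,j})-\mathbb EI_W(\pi_{ij})$. The second has the same form. With $D=I_W-I_V$,
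$$A_i(W)-A_i(V)=\sum_j\mathbb E\big[D(\pi_{i-1,j})-D(\pi_{ij})\big].\tag{5}$$

Let $\Psi=\mathcal T[(J_W-J_V)_+]$. Both $\Psi$ and $\Psi-D=\mathcal T[(J_V-J_W)_+]$ are concave. Since $O_j$ does not depend on $i$, the sequence $(\pi_{ij})_i$ is a martingale. Jensen's inequality shows that
$$\mathbb E\big[\Psi(\pi_{i-1,j})-\Psi(\pi_{ij})\big]$$
is nonnegative and is at least the $j$th term of (5). Its sum over $j$ therefore bounds the positive part of (5). Summing over $i$ telescopes, and $\Psi\ge0$, so the left side of (4) is at most
$$\sum_j\mathbb E\Psi(\pi_{0j})\le N\Psi(\bar p).\qquad\blacksquare$$

Identity (5) also holds when coordinate $j$ has its own channel $W^{(j)}$, with $D=I_{W^{(j)}}-I_V$ in the $j$th term. If every $J_{W^{(j)}}\le J_V$, these functions are convex and
$$I(U_i;Y^N\mid U^{i-1})\le A_i(V).\tag{6}$$
This is the known tensorization of the less-noisy order. Conditioning on $U^{i-1}$ shows that the channels $W^{(j)}$ may depend on the prefix.

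### B. Polar Coding with a Random-Walk Mapper

The construction reveals each channel input gradually. Given the decoded levels, the probability that the input equals one follows a random walk. A level that moves this probability near $q$ carries information approximately proportional to $J_g(q)$ through front end $g$.

**Proposition 3.2 (Achievable allocations).** *Let $\mathcal G$ be any finite library and $p\in[0,1]$. Every nonnegative vector satisfying*
$$\sum_{g\in\mathcal S}R_g\le\Phi_{\mathcal S}(p)\qquad\text{for all nonempty }\mathcal S\subseteq\mathcal G\tag{7}$$
*belongs to $\mathcal R(\mathcal G)$. If the inequalities are strict, multilevel polar codes achieve it with BLER $\mathcal O(N2^{-N^\beta})$ for any fixed $0<\beta<1/2$.*

*Proof.* By continuity and closure, assume strict inequalities and rational $p\in(0,1)$.

*Mapper.* Choose an integer $M$ with $Mp$ integral. Let $q_1,q_2,\ldots$ run cyclically through $1/M,\ldots,(M-1)/M$. For independent uniform bits $B_1,\ldots,B_T$, define
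$$S_0=p,\qquad S_t=S_{t-1}+\frac{2B_t-1}{M}\,\mathbb I(S_{t-1}=q_t).$$
Transmit $X=\mathbb I(\Theta\le S_T)$, where the dither $\Theta$ is independent and uniform on $\{1/M,\ldots,1\}$. Since $S_t$ is a martingale, $\mathbb P(X=1\mid B^t)=S_t$. The information in level $t$ is therefore
$$c_{t,g}=I(B_t;Y_g\mid B^{t-1})=\mathbb P(S_{t-1}=q_t)\,\Delta_g(q_t),\tag{8}$$
where
$$\Delta_g(q)=I_g(q)-\frac{I_g(q-1/M)+I_g(q+1/M)}2=\frac12\int_0^1\Big(\frac1M-|r-q|\Big)_+J_g(r)\,dr.$$

With idle steps deleted and $T=\infty$, the process is a simple random walk absorbed at $0$ and $1$. The conditional mean of $|S_t-q|$ increases by $1/M$ at each departure from the interior grid point $q$ and is otherwise unchanged. Hence the expected number of departures is
$$M\big(\mathbb E|S_\infty-q|-|p-q|\big)=2M\Gamma(p,q).$$
It follows that
$$\lim_{T\to\infty}\sum_{t\le T}\max_{g\in\mathcal S}c_{t,g}=\frac1M\sum_q\Gamma(p,q)\max_{g\in\mathcal S}2M^2\Delta_g(q).$$
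The quantity $2M^2\Delta_g(q)$ is a weighted average of $J_g$ over $[q-1/M,q+1/M]$. On each compact subinterval of $(0,1)$, the sum thus converges to the corresponding integral as $M\to\infty$. All terms are nonnegative, so its lower limit is at least $\Phi_{\mathcal S}(p)$. We can therefore fix $M$ and $T$ such that
$$\sum_{g\in\mathcal S}R_g<\sum_{t\le T}\max_{g\in\mathcal S}c_{t,g}\qquad\text{for all nonempty }\mathcal S.\tag{9}$$

*Polar levels.* For $N=2^n$, obtain the $N$ copies of $B_t$ by applying the polar transform to $N$ uniform source bits. Use independent sources for different levels and independent dithers for different coordinates. Order the source positions $(t,k)$ lexicographically. For each $t$ and $g$, the map $B_t\mapsto(Y_g,B^{t-1})$ is a discrete memoryless channel with uniform-input information $c_{t,g}$.

For a binary-input discrete memoryless channel with uniform-input information $c$, the fraction of synthesized channels with Bhattacharyya parameter at most $2^{-N^\beta}$ tends to $c/\log2$ [3]. Let $\mathcal A_g$ collect these positions over all levels for front end $g$. Then
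$$\Big|\bigcup_{g\in\mathcal S}\mathcal A_g\Big|\ge\frac N{\log2}\sum_t\max_{g\in\mathcal S}c_{t,g}-o(N).$$

*Assignment.* Take $K_g=\lceil NR_g/\log2\rceil$ copies of each $g$. For large $N$, (9) gives Hall's condition for matching these copies to distinct positions, with each copy of $g$ matched inside $\mathcal A_g$. Put the message in the matched positions, and use the SC predictor of the matched front end at each one.

The probability that any predictor errs on the transmitted prefix is at most $TN2^{-N^\beta}$. Some fixed values of the unmatched source bits and the dithers preserve this bound. The first-error identity turns it into a BLER bound. $\blacksquare$

### C. The Exact Allocation Region

**Proposition 3.3 (Capacity region).** *For a finite single-peaked library, $\mathcal R(\mathcal G)$ is the union over $p\in[0,1]$ of the regions (7). In particular,*
$$\boxed{\,C(\mathcal G)=\max_{0\le p\le1}\int_0^1\big(\min\{p,q\}-pq\big)\max_{g\in\mathcal G}J_g(q)\,dq.\,}\tag{10}$$
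*For every finite library, the right side of (10) is a lower bound on $C(\mathcal G)$.*

*Proof.* List $\mathcal S$ as $g_1,\ldots,g_s$ in the single-peaked order. Every real sequence satisfies
$$\max_kx_k\le x_1+\sum_{k<s}(x_{k+1}-x_k)_+,$$
with equality if it is single-peaked. Apply the inequality to $A_i(W_{g_k})$ and sum over $i$. The chain rule gives $\sum_iA_i(W_{g_1})\le NI_{g_1}(\bar p)$. Proposition 3.1 bounds the other terms, so
$$\sum_i\max_{g\in\mathcal S}A_i(W_g)\le N\,\mathcal T\Big[J_{g_1}+\sum_{k<s}(J_{g_{k+1}}-J_{g_k})_+\Big](\bar p)=N\Phi_{\mathcal S}(\bar p).\tag{11}$$
The same $\bar p$ serves every $\mathcal S$. Combine (11) with (1) along a subsequence on which $\bar p$ converges. This proves the converse, and Proposition 3.2 gives achievability.

For the sum rate, number an arbitrary finite library in any order and put
$$R_g=\mathcal T\Big[\max_{k\le g}J_k-\max_{k<g}J_k\Big](p),\tag{12}$$
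with an empty maximum equal to zero. At each $q$, the increments indexed by $\mathcal S$ are lengths of nonoverlapping subintervals of $[0,\max_{\mathcal S}J_g(q)]$. Hence (12) satisfies (7), and its sum is $\Phi_{\mathcal G}(p)$. $\blacksquare$

The allocation (12) also addresses implementation cost. Number a single-peaked library from cheapest to most expensive. At the chosen $p$, every initial segment of this list then serves as many positions as (7) permits, while the total rate remains $\Phi_{\mathcal G}(p)$.

### D. When Mixing Helps

Whether there is any gain can be decided without single-peakedness.

**Proposition 3.4 (Strict gain).** *A finite library satisfies $C(\mathcal G)=\max_gC(W_g)$ if and only if one member is less noisy than all the others.*

*Proof.* If $J_{g_0}\ge J_g$ for every $g$, then (4) gives $A_i(W_g)\le A_i(W_{g_0})$. Inequality (1) yields $C(\mathcal G)=C(W_{g_0})$.

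Otherwise, let $g_0$ have the largest capacity, attained at $p\in(0,1)$. The inequality $\max_gJ_g>J_{g_0}$ holds on an open interval, where $\Gamma(p,\cdot)>0$. Thus $C(\mathcal G)\ge\Phi_{\mathcal G}(p)>C(W_{g_0})$. $\blacksquare$

### E. Common Information Sets of Ordinary Polar Codes

Let $C_{\rm P,SC}(W,V)$ be the largest rate at which one ordinary polar code is reliable under SC decoding on both channels. By the first-error identity, all $2^K$ assemblies of the two SC predictors are reliable together on such a code.

**Proposition 3.5 (Compound polar rate).** *Two binary-input symmetric memoryless channels satisfy*
$$C_{\rm P,SC}(W,V)\ge\int_0^{1/2}q\min\{J_W(q),J_V(q)\}\,dq.\tag{13}$$

*Proof.* Let $U^N$ be the uniform input of the polar transform, so that $\bar p=1/2$. By [13, Theorem 5],
$$C_{\rm P,SC}(W,V)=\lim_{N\to\infty}\frac1N\sum_i\min\{A_i(W),A_i(V)\}.$$
Use $\min\{x,y\}=x-(x-y)_+$, the identity $\sum_iA_i(W)=NI_W(1/2)$, and then (4) and (2). $\blacksquare$

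## IV. Quantized Gaussian Channels

Normalize the channel as $Y=\mu(2X-1)+\xi$, where $\xi$ is standard Gaussian and $\mu>0$ is fixed. Let $f_0,f_1$ be the output densities and $f_q=(1-q)f_0+qf_1$. Write $J$ and $C$ for the unquantized profile and capacity. Let $C_L$ be the capacity of the library of all quantizers with at most $L$ output labels.

### A. One-Bit Predictor Inputs

The threshold front end $\mathbb I(Y>\tau)$ induces a channel $W_\tau$ with profile
$$J_\tau(q)=\frac{(a-b)^2}{r(1-r)},\qquad a=\mathrm Q(\tau-\mu),\quad b=\mathrm Q(\tau+\mu),\quad r=qa+(1-q)b.$$

**Proposition 4.1 (One-bit capacity).** *Suppose each predictor applies its own one-bit quantizer to all coordinates. For every $\mu>0$,*
$$C_2=\int_0^{1/2}q\,\max_{\tau\in\mathbb R}J_\tau(q)\,dq.\tag{14}$$
*This is strictly larger than the largest capacity obtained with a single one-bit quantizer.*

*Proof.* Consider a nontrivial one-bit quantizer that outputs one with probabilities $b$ and $a'$ under inputs zero and one. Relabel its outputs so that $a'\ge b$, and choose $\tau$ with $\mathrm Q(\tau+\mu)=b$. The Neyman–Pearson lemma gives $a'\le a$. Retain the threshold output with probability $(a'-b)/(a-b)$, and otherwise replace it by an independent Bernoulli$(b)$ bit. This simulates the quantizer. By data processing, thresholds suffice on the right side of (1).

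An assembly uses finitely many thresholds. Appendix A shows that $J_\tau(q)$ is unimodal in $\tau$ for every $q$, so these thresholds form a single-peaked library. The envelope $\max_\tau J_\tau$ is symmetric because $J_{-\tau}(1-q)=J_\tau(q)$. Relations (1), (11) and (2) give the upper bound in (14). Proposition 3.3, applied to increasing finite sets of rational thresholds, gives the lower bound by monotone convergence.

The capacity $C(W_\tau)$ is continuous and vanishes as $|\tau|\to\infty$, so it has a maximizer. If this maximum equaled $C_2$, that threshold would maximize $J_\tau(q)$ for almost every $q$. Appendix A excludes this. $\blacksquare$

### B. Many Quantization Levels

For larger $L$, the converse uses one auxiliary channel that is less noisy than every quantized channel. Its capacity can be made to match the achievable rate to the required order. Define
$$\kappa(q)=\frac{\mu^2}{3}\left(\int\frac{(f_0f_1)^{2/3}}{f_q}\,dy\right)^3,\qquad\kappa_*=\int_0^{1/2}q\,\kappa(q)\,dq.$$
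The function $\kappa$ is symmetric. It is continuous on $[0,1]$ by dominated convergence, using $1/f_q\le1/f_0+1/f_1$.

**Proposition 4.2 (Leading quantization loss).** *For fixed $\mu$ and $L\to\infty$,*
$$C_L=C-\kappa_*L^{-2}+o(L^{-2}).\tag{15}$$
*The same expansion holds if each predictor may choose a separate $L$-level quantizer for every coordinate and every value of its prefix.*

*Proof.* Let $s_q=(f_1-f_0)/f_q$ be the score. For a quantizer $\psi$ and $Y\sim f_q$,
$$J(q)-J_\psi(q)=\mathbb E\operatorname{Var}\big(s_q(Y)\mid\psi(Y)\big).$$
The infimum $D_L(q)$ of this loss is the least mean-squared error of an $L$-point quantizer of $s_q(Y)$. Appendix B shows that $L^2D_L$ is uniformly bounded and converges pointwise to $\kappa$. It also shows that, for each $\eta>0$ and all large $L$,
$$L^2D_L(q)\ge\kappa(q)-\eta\qquad\text{for all }q.\tag{16}$$

The score is increasing in $y$, so interval quantizers with rational thresholds approach $D_L(q)$ for every $q$. Exhaust this countable family by finite libraries. Proposition 3.3, monotone convergence and then dominated convergence give
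$$C_L\ge\mathcal T[J-D_L](1/2)=C-\kappa_*L^{-2}+o(L^{-2}).$$

For the converse, Appendix C supplies a bounded function $v$ with $\int vf_0=\int vf_1=0$ and
$$\kappa(q)-3\eta\le(\mathcal Kv)(q):=\int v\,\frac{(f_1-f_0)^2}{f_q}\,dy\le\kappa(q)-\eta\qquad\text{for all }q.$$
For large $L$, the functions $(1-v/L^2)f_0$ and $(1-v/L^2)f_1$ are probability densities. They define a channel $V_L$. By (16), its profile satisfies
$$J_{V_L}=J-L^{-2}\mathcal Kv\ge J-D_L\ge J_\psi$$
for every $L$-level quantizer $\psi$. Inequality (6) thus applies to each predictor, including one whose quantizers vary with the coordinate and prefix. Fano's inequality and the chain rule bound every achievable rate by $C(V_L)$.

Finally, $0\le J_{V_L}\le J-L^{-2}(\kappa-3\eta)$, and the upper function is symmetric. By (2),
$$C(V_L)\le C-L^{-2}(\kappa_*-3\eta/8).$$
Since $\eta$ is arbitrary, (15) follows. $\blacksquare$

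## V. Numerical Results

The values computed here are evaluations of explicit expressions.

### A. One-Bit Views of an Erasure Channel

Let a sample be unerased with probability $w$. Front end $\mathsf Z$ reports whether an unerased one was received, and front end $\mathsf S$ reports whether an unerased zero was received. Then
$$J_{\mathsf Z}(q)=\frac{w}{q(1-wq)},\qquad J_{\mathsf S}(q)=J_{\mathsf Z}(1-q).$$
The first profile is the larger one for $q<1/2$. Equations (10) and (2) give
$$C(\{\mathsf Z,\mathsf S\})=-\log(1-w/2).$$
At $w=1/2$, this is the example in the introduction. For $p\le1/2$, the same integration gives
$$\Phi^{(w)}(p):=\Phi_{\{\mathsf Z,\mathsf S\}}(p)=-\log(1-w/2)-\operatorname{KL}(wp\,\|\,w/2),$$
where the last term is a Bernoulli divergence.

### B. Coordinate-Dependent Front Ends

**Proposition 5.1 (A gain beyond the formula).** *For $w=1/2$, predictors that may choose between $\mathsf Z$ and $\mathsf S$ separately at each coordinate support a rate above $0.417$ bit. This exceeds the value $\log_2(4/3)$ of (10).*

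*Proof.* Treat a pair of coordinates as one symbol, with the four front ends $\mathsf{ZZ},\mathsf{ZS},\mathsf{SZ},\mathsf{SS}$. Given a decomposition $P=(1-p)P_0+pP_1$ of its law, run the random-walk mapper on the segment from $P_0$ to $P_1$. Use front end $W$ below $p$ and $W'$ above $p$. By (3) and its mirror image, the total level information approaches
$$(1-p)\operatorname{KL}(P_0W\|PW)+p\operatorname{KL}(P_1W'\|PW').$$

Such mappers can be concatenated along a finite tree. Give each node its own block of levels, in top-down order, and move only the pairs that have reached that node. Unabsorbed pairs stay idle afterward. A final dither draws each pair from its current law. This law is a martingale, so (8) holds with an extra factor, the probability of reaching the node. These probabilities tend to the tree weights as the blocks grow. The polar part of Proposition 3.2 is unchanged.

Write laws on $(00,01,10,11)$ up to normalization, and use the following tree.

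| Parent | Child | Weight | Front end | Divergence |
|---|---|---|---|---|
| $(1,1,1,1)$ | $(3,1,3,1)$ | $1/2$ | $\mathsf{ZZ}$ | $\frac18\log\frac12+\frac78\log\frac76>0.0482$ |
| $(3,1,3,1)$ | $(1,1,2,0)$ | $1/2$ | $\mathsf{ZZ}$ | $\frac14\log\frac87+\frac18\log\frac43+\frac58\log\frac{20}{21}>0.0388$ |
| $(1,1,2,0)$ | $(3,1,0,0)$ | $1/3$ | $\mathsf{ZZ}$ | $\frac78\log\frac75>0.2944$ |
| $(1,1,2,0)$ | $(0,1,3,0)$ | $2/3$ | $\mathsf{SS}$ | $\frac18\log\frac23+\frac38\log\frac65+\frac12\log\frac87>0.0844$ |

In each of the first two rows, the other child is obtained by complementing one coordinate. Exchanging $\mathsf Z$ and $\mathsf S$ on that coordinate gives it the same divergence and continuation.

Each leaf is a binary choice with bias $1/4$. On $(3,1,0,0)$, the second coordinate supplies the pair of Section V-A with $w=1/2$. On $(0,1,3,0)$, the front ends $\mathsf{SZ}$ and $\mathsf{ZS}$ supply that pair with $w=3/4$. The leaves therefore add $\Phi^{(1/2)}(1/4)>0.2394$ and $\Phi^{(3/4)}(1/4)>0.3867$. The total per pair exceeds
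$$0.0482+0.0388+\tfrac13(0.2944+0.2394)+\tfrac23(0.0844+0.3867)=0.579.$$
This is more than $0.417$ bit per coordinate. $\blacksquare$

### C. Erasure and Symmetric Channels

Consider the erasure channel with parameter $1/2$ and the binary symmetric channel with crossover probability $\epsilon=0.11002$. Each has capacity $0.500$ bit. With $\theta=1-2\epsilon$, their profiles cross at $|1-2q|=x_0=\sqrt{2-\theta^{-2}}$, and
$$\mathcal T[(J_{\rm BSC}-J_{\rm BEC})_+](1/2)=\theta\operatorname{artanh}(\theta x_0)+\frac12\log\frac{1-\theta^2x_0^2}{1+x_0}.$$
This equals $0.0537$ bit, so the library capacity is $0.554$ bit and the bound (13) is $0.446$ bit.

For this pair, the single-letter lower bound of [13] is $0.374$ bit. Their bound reaches $0.440$ after three polarization steps and $0.461$ after six, and their upper bound is $0.482$. The union of the two ordinary polar information sets therefore has rate between about $0.518$ and $0.539$ bit. Ordinary polar codes with SC predictors gain from mixing, but do not reach the library capacity.

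### D. Gaussian Noise

At $\mu=1$, sign quantization has capacity $0.369$ bit. By (3), the two thresholds $\pm1/4$ already support $\operatorname{KL}(b\,\|\,(a+b)/2)>0.385$ bit, where $a=\mathrm Q(-3/4)$ and $b=\mathrm Q(5/4)$.

## VI. Implementation Cost

The encoder uses $T$ polar transforms and $N$ walks of $T$ steps. The decoder can maintain one SC recursion per front end and feed every decision to all of them. Its arithmetic cost is $\mathcal O(mTN\log N)$. The parameters $M$ and $T$ depend on the library and the rate gap, but not on $N$.

The receiver must retain the frame or the outputs of all front ends. The model restricts the input of each predictor and places no limit on total receiver storage.

## VII. Conclusion

With binary inputs and memoryless front ends, an assembly can exceed the capacity of every member of a finite library unless one member is less noisy than the rest. For single-peaked libraries, the upper envelope of the Fisher profiles determines both the gain and the possible position allocations. The same envelope gives the Gaussian one-bit capacity and the leading many-level loss. It remains open whether (10) holds for every library when each predictor uses one front end throughout the frame.

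## Appendix A: Unimodality in the Threshold

Fix $q\in(0,1)$. Let $\pi$, $\pi_+$ and $\pi_-$ be the posterior probabilities of $X=1$ given $Y=\tau$, $Y>\tau$ and $Y\le\tau$. Then $\pi_+=qa/r$ exceeds $\pi_-=q(1-a)/(1-r)$, and
$$r\pi_+^2+(1-r)\pi_-^2=q^2+q^2(1-q)^2J_\tau(q).$$
Since $r'=-f_q(\tau)$ and $(qa)'=-f_q(\tau)\pi$, the derivative of the left side in $\tau$ is
$$f_q(\tau)(\pi_+-\pi_-)H,\qquad H=\pi_++\pi_--2\pi.$$

The Gaussian hazard rate $\lambda=-\mathrm Q'/\mathrm Q$ satisfies $\lambda'(x)=1-\operatorname{Var}(\xi\mid\xi>x)<1$. The log-odds of $\pi$ have derivative $2\mu$. Those of $\pi_+$ and $\pi_-$ have derivatives
$$\lambda(\tau+\mu)-\lambda(\tau-\mu)\quad\text{and}\quad\lambda(\mu-\tau)-\lambda(-\mu-\tau),$$
both smaller than $2\mu$. Let $\phi(x)=x(1-x)$. At any zero of $H$, concavity of $\phi$ gives
$$H'<2\mu\big[\phi(\pi_+)+\phi(\pi_-)-2\phi(\pi)\big]\le0.$$
Every zero is a downward crossing, so there is at most one. Since $J_\tau(q)$ is positive and vanishes as $|\tau|\to\infty$, it increases to a unique maximum and then decreases.

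Suppose one threshold were optimal for almost every $q$. By continuity, $H=0$ there for every $q$. Put $\ell=f_1(\tau)/f_0(\tau)$, $\ell_+=a/b$ and $\ell_-=(1-a)/(1-b)$. Dividing $H$ by $q$ and letting $q\to0$ gives $2\ell=\ell_++\ell_-$. Dividing by $1-q$ and letting $q\to1$ gives $2/\ell=1/\ell_++1/\ell_-$. The arithmetic and harmonic means of $\ell_+$ and $\ell_-$ would coincide, which contradicts $\ell_+>1>\ell_-$.

## Appendix B: Uniform Quantization Estimates

If a real random variable has density $\rho$ and a finite moment of some order above two, its optimal $L$-point mean-squared error is asymptotic to $(\int\rho^{1/3})^3/(12L^2)$ [8, Theorem 6.2]. For $q\in[0,1]$ and $Y\sim f_q$, the score $s_q(Y)$ has all moments, and $s_q'=2\mu f_0f_1/f_q^2>0$. A change of variables gives
$$L^2D_L(q)\to\frac1{12}\Big(\int\big(f_q\,(s_q')^2\big)^{1/3}dy\Big)^3=\kappa(q).$$

A quantizer cell $E$ of positive measure contributes
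$$\frac1{2\int_Ef_q}\iint_{E\times E}\frac{\big(f_1(y)f_0(z)-f_0(y)f_1(z)\big)^2}{f_q(y)f_q(z)}\,dy\,dz$$
to the loss. Consequently,
$$f_q\le cf_{q'}\quad\Longrightarrow\quad D_L(q)\ge c^{-3}D_L(q').\tag{17}$$
For $q\le1/2$, we have $f_0\le2f_q$ and hence $D_L(q)\le8D_L(0)$. By symmetry, $L^2D_L$ is uniformly bounded.

For $q\in[k/n,(k+1)/n]$, the point $q'=(k+1)/(n+1)$ lies in the same interval and satisfies $f_q\le(1+1/n)f_{q'}$. Apply (17) with $n$ large and fixed. Convergence at these $n$ points and uniform continuity of $\kappa$ give (16).

## Appendix C: Existence of the Auxiliary Channel

It suffices to show that the functions $\mathcal Kv$, with $v$ bounded and $\int vf_0=\int vf_1=0$, are dense in $C[0,1]$. One can then approximate $\kappa-2\eta$ within $\eta$.

The kernel $(f_1-f_0)^2/f_q$ is bounded by the integrable function $(f_1-f_0)^2(1/f_0+1/f_1)$. The functions $\mathcal Kv$ therefore form a linear subspace of $C[0,1]$. Let a finite signed measure $\nu$ annihilate this subspace. By Fubini's theorem, the integrable function
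$$u(y)=\int_0^1\frac{(f_1(y)-f_0(y))^2}{f_q(y)}\,\nu(dq)$$
is annihilated by every bounded $v$ that annihilates $f_0$ and $f_1$. Hence $u=\alpha f_0+\beta f_1$ almost everywhere for some constants $\alpha,\beta$, and everywhere by continuity.

Divide by $f_0$ and set $z=f_1/f_0-1$, which ranges over $(-1,\infty)$. Then
$$z^2\int_0^1\frac{\nu(dq)}{1+qz}=\alpha+\beta(1+z).$$
Comparing power series at $z=0$ shows that every moment of $\nu$ vanishes. Thus $\nu=0$, and the Hahn–Banach theorem gives density.
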